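# NONCOMPUTABLE OPTIMAL ARCS IN CONVEX PROBLEMS OF BOLZA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar's existence and duality theorem applies in full to nondegenerate least-squares and least-absolute-deviation problems with constant integer coefficients and velocity confined to a cube. We construct such a problem with a unique optimal arc whose velocity cannot be approximated in $L^1$ by step functions at any computable rate. In particular, the velocity lies in no Sobolev space of positive order. We construct another such problem with no computable optimal arc. Both examples attain upper bounds, in terms of oracles, that are valid for the whole class. Their dimensions are finite but are not estimated.

**Introduction.** In [14], Rockafellar gave finite-dimensional conditions under which a convex problem of Bolza and its dual have optimal arcs and no duality gap. He also showed that a unique optimal arc is the weak limit of all minimizing sequences, and he gave conditions for higher integrability of its velocity. Existence was obtained from a separation theorem, and he expressed the hope that the theory would lead to better algorithms.

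We ask how far these conclusions can be strengthened for the simplest data. Can an optimal arc be computed? If it is unique, can its velocity be approximated at some rate, or shown to have some smoothness? The answers are negative, even when the problem is independent of time, is polyhedral or quadratic, is specified by finitely many integers, and satisfies every hypothesis of the main theorem of [14].

Positive results are known under further assumptions. Strong convexity in the control, together with a constraint qualification, gives Lipschitz controls (Hager [6]). Separated continuous linear programs and related models have, under suitable hypotheses, solutions with finitely many pieces (Pullan [13], Shindin and Weiss [16]). Fuller's control [5], [19] switches infinitely often, but $O(\log(1/\varepsilon))$ steps approximate it within $\varepsilon$. Outside the convex theory, Sussmann [18] showed that $C^\infty$ data allow arbitrary measurable optimal controls, while analytic data give analyticity on an open dense set. Generic systems are treated in [2].

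Our examples are closest in form to Myhill's computable function with a noncomputable derivative [10], and to the differential equation of Pour-El and Richards with no computable solution [12]. Neumann [11] gives convex examples in infinite dimensions. In those works infinitely many separate pieces are built into the data. We borrow the plan of putting one piece in each of a sequence of shrinking intervals, but here a fixed finite list of linear inequalities must produce all the pieces. The phenomenon is infinite-dimensional, since a nonempty, effectively closed convex set in $R^d$ always contains a computable point [8].

Several other ingredients are known. We use the self-similar solution of Fuller's problem, and the extremal property of the Euler spline that underlies Kolmogorov's inequality [15]. Simulation of machines by piecewise linear maps is standard [17], and Asarin and Maler [1] nested infinite computations in nonconvex systems. The idea that heavy discounting can make prescribed dynamics optimal in a convex problem is due to Boldrin and Montrucchio [3]. We prove the versions that we need.

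**1. Statement of the main theorem.** Let $|\cdot|$ be the maximum norm on $R^n$. Let $A_n^1$ be the space of absolutely continuous arcs $x:[0,1]\to R^n$ with norm $|x(0)|+\|\dot x\|_1$, and let $C_n$ be the space of continuous arcs with the supremum norm. Fix $r=1$ or $r=2$, and put $\psi(y)=\sum_i|y_i|^r$. We minimize

$$\Phi(x)=l(x(0),x(1))+\int_0^1L(x(t),\dot x(t))\,dt \tag{1.1}$$

over $A_n^1$, where

$$l(c_0,c_1)=\psi(G_0c_0+G_1c_1-c),\qquad
L(x,v)=\begin{cases}\psi(Ax+Bv-b)&\text{if }|v|\le1,\\ +\infty&\text{otherwise.}\end{cases} \tag{1.2}$$

We call the problem *elementary* if it satisfies two conditions.

(E$_1$) *The entries of $A,B,G_0,G_1,b,c$ are integers.*

(E$_2$) *The only $z\in R^n$ with $Az=0$ and $(G_0+G_1)z=0$ is $z=0$.*

An elementary problem satisfies all the hypotheses of both parts of [14, Theorem 1]. In the notation of that paper, the Hamiltonian is finite and independent of $t$, so (C$_0$) and (D$_0$) hold. The attainability conditions of part (b) hold because $C_l=R^n\times R^n$ and $C_L\ne\varnothing$. The recession functions of $l$ and $L$ are nonnegative, and they vanish together only along constant arcs satisfying the equations in (E$_2$). The conditions of part (a) therefore hold by [14, Corollary 1 of Theorem 3]. In particular, the optimal arcs form a nonempty bounded set.

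An *oracle* is a set of integers that an algorithm may consult. It *computes $x$ in $C_n$* if some algorithm using it produces, for each $j$, a polygonal arc with rational vertices within $2^{-j}$ of $x$ in $C_n$. Computing $x$ *in $A_n^1$* is defined in the same way with the stronger norm. *Computable* means that no oracle is needed.

Number the programs $0,1,2,\dots$, and for $i=0,1$ let $U_i$ be the set of $k$ such that program $k$ on input $k$ halts with output $i$. Call an oracle *separating* if it computes a set containing $U_1$ and disjoint from $U_0$. These are the oracles of "PA degree". We use three standard facts ([7], [4, Chapter 2]):

- No separating oracle is computable.
- A separating oracle computes a member of every nonempty $\Pi^0_1$ class, that is, an infinite path in every infinite computable tree with computably bounded branching.
- Some separating oracle is *low*: the halting problem relative to it can be computed from the ordinary halting problem.

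For a summable function $u:[0,1]\to R$, let $\nu_u(\varepsilon)$ be the least $m$ for which there are a function $w$ with $\|w-u\|_1\le\varepsilon$ and a partition of $[0,1]$ into $m$ intervals, on each of which either $w\ge0$ or $w\le0$.

**THEOREM 1.** *Let $r=1$ or $r=2$.*

(a) *There is an elementary problem with exactly one optimal arc $x$, such that some component $u$ of $\dot x$ satisfies*

$$\nu_u(2^{-j})>f(j)\quad\text{for all sufficiently large }j \tag{1.3}$$

*for every computable function $f:\mathbb N\to\mathbb N$. An oracle computes $x$ in $A_n^1$ if and only if it computes the halting problem.*

(b) *There is an elementary problem for which an oracle computes some optimal arc in $C_n$ if and only if it is separating. In particular, no optimal arc is computable in $C_n$.*

By Theorem 2 below, no elementary problem requires stronger oracles than these, and the optimal value is always computable. The two parts cannot be combined, since a unique optimal arc is always computable in $C_n$.

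The first corollary shows that the integrability conclusion of [14, Theorem 5(b)] cannot be supplemented by any positive order of smoothness.

**COROLLARY 1.** *Let $u$ be as in Theorem* 1(a).

(a) *If $u$ is approximated within $2^{-j}$ in $L^1$ by a piecewise polynomial with $m_j$ pieces of degree at most $d_j$, with arbitrary knots, then $m_j(d_j+1)$ eventually exceeds every computable function of $j$.*

(b) *Put $\omega(h)=\int_0^{1-h}|u(t+h)-u(t)|\,dt$. There is no computable $f\ge1$ such that $\omega(h)\le2^{-j}$ whenever $h\le1/f(j)$. Hence $u\notin W^{s,1}(0,1)$ for every $s>0$.*

Indeed, a polynomial of degree $d$ changes sign at most $d$ times, which gives (a). Averaging $u$ over $m$ equal intervals causes an error of at most $2m\int_0^{1/m}\omega(h)\,dh$. A function $f$ as in (b) would thus give $\nu_u(2^{-j})\le f(j+1)$. Finally, $u\in W^{s,1}$ with $0<s<1$ would imply $\omega(h)=O(h^s)$.

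The second corollary concerns the Fréchet differentiable case of [14, Theorem 4(c)], in which all minimizing sequences converge in norm.

**COROLLARY 2.** *With the matrices of Theorem* 1(a), *minimize $\int_0^1\sum_i\dot x_i^2\,dt$ subject to*

$$Ax+B\dot x=b,\qquad|\dot x|\le1,\qquad G_0x(0)+G_1x(1)=c. \tag{1.4}$$

*This problem satisfies the hypotheses of* [14, Theorem 1(a)], *and its minimizing sequences converge in $A_n^1$. Its optimal value is not a computable number, and its optimal arc is not computable in $A_n^1$.*

To see this, note that the minimum of $\Phi$ in our example will be $0$. Its optimal arc is therefore the only arc satisfying (1.4). Condition (C$_0$) holds because velocities are bounded, and the other hypotheses follow from uniqueness [14, §1]. If the value $\|\dot x\|_2^2$ were computable, Theorem 2(b),(c) would make $x$ computable in $A_n^1$.

The upper bounds are proved in §2. In §3 we show how constant linear inequalities can impose other such inequalities on each of infinitely many subintervals. In §4 this is used to prescribe data on those subintervals and to make solutions unique. In §5 the data are turned into oscillations, and Theorem 1 is proved.

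**2. What can always be computed.** The following bounds come from standard compactness arguments.

**THEOREM 2.** *Consider any elementary problem.*

(a) *Its optimal value is computable, and every separating oracle computes an optimal arc in $C_n$.*

(b) *If the optimal arc is unique, it is computable in $C_n$.*

(c) *An oracle that computes an optimal arc $x$ in $C_n$, and also computes the number $\|\dot x\|_2$, computes $x$ in $A_n^1$. The halting problem computes some optimal arc in $A_n^1$.*

**Proof.** Let $\mu$ be the minimum and $P$ the set of optimal arcs. For some integer $\rho$, the set $P$ lies in

$$X=\{x\in A_n^1\mid |x(0)|\le\rho,\ |\dot x|\le1\}.$$

This set is compact in $C_n$, and for each $j$ we can list a finite $2^{-j}$-net $X_j\subset X$ of rational polygonal arcs.

Define $\Phi_j$ on $X$ by replacing $Ax+B\dot x-b$ in $\Phi$ by its means over the dyadic intervals of length $2^{-j}$. Each $\Phi_j$ is computable and Lipschitz in the supremum norm, with a computable constant. By Jensen's inequality and convergence of the means, $\Phi_j\uparrow\Phi$. By compactness, the computable numbers $\min_X\Phi_j$ increase to $\mu$. Rational polygonal arcs are dense in $X$ in the norm of $A_n^1$, so the values of $\Phi$ on them approximate $\mu$ from above. Thus $\mu$ is computable.

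Since $X\setminus P=\bigcup_j\{\Phi_j>\mu\}$, we can enumerate open balls of $X$ whose union is $X\setminus P$. The sequences $x_j\in X_j$ with $\|x_j-x_{j+1}\|_\infty\le2^{1-j}$ and limit in $P$ consequently form a nonempty $\Pi^0_1$ class. This proves (a).

If $P=\{x\}$, then finitely many of the enumerated balls, together with one ball of radius $2^{-j}$, cover $X$. Such a cover can be verified on a sufficiently fine net, so it can be found by search. The center of the last ball is within $2^{-j}$ of $x$. This proves (b).

For (c), let $v_j$ be the step function formed by the dyadic means of $\dot x$. It can be computed from the values of $x$. Using the Euclidean norm in $L^2$, we have

$$\|\dot x-v_j\|_2^2=\|\dot x\|_2^2-\|v_j\|_2^2\longrightarrow0.$$

This gives the first assertion. Now let $x$ be an optimal arc computed in $C_n$ by a low separating oracle. The halting problem relative to that oracle computes $\sup_j\|v_j\|_2=\|\dot x\|_2$, and the second assertion follows. ∎

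**3. Systems, clocks and iteration.** A *system* $S=(D,E)$ consists of two rational convex polyhedra in $R^n\times R^n$, with $D$ bounded. A *solution* on $J=[t_0,t_1]$ is an absolutely continuous arc satisfying

$$(x(t),\dot x(t))\in D\ \text{ a.e.},\qquad(x(t_0),x(t_1))\in E. \tag{3.1}$$

The length $\tau=t_1-t_0$ always lies in $(0,1]$. When describing a system, we omit constant bounds that serve only to make $D$ bounded. They are taken large enough to hold for the solutions exhibited. Arcs are ordered pointwise and componentwise.

**PROPOSITION 1.** *Suppose $S$ has a solution on $[0,1]$. Then there are a rational $\gamma>0$ and an elementary problem with minimum $0$ whose optimal arcs correspond bijectively to the solutions $x$ of $S$. The arc corresponding to $x$ consists of $\gamma x$ and further components.*

**Proof.** For each endpoint inequality $e(x(0),x(1))\le0$, introduce a constant nonpositive coordinate whose initial value is required to equal $e(x(0),x(1))$. All endpoint conditions are now equations. Rescale all coordinates so that $D$ implies $|\dot x|\le1$.

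Next, replace each affine inequality $a(x,\dot x)\le0$ defining $D$ by

$$a(x,\dot x)+C(1+\dot\sigma)=0,\qquad|\dot\sigma|\le1,\qquad\sigma(0)=0,$$

where $\sigma$ is a new coordinate and the positive integer $C$ bounds $|a|$ on $D$. The new coordinates are determined by $x$. After clearing denominators we have conditions of the form (1.4). Their solutions are exactly the zeros of $\Phi$, and they form a nonempty bounded set. A vector violating (E$_2$) would give a line of zeros, so (E$_2$) holds. ∎

Define $\alpha\in(1/3,1/2)$ and $\beta\in(3/4,1)$ by

$$\alpha+\alpha^{-1}=1+\sqrt5,\qquad\beta=(3+\sqrt5)/6.$$

Given $J$, put $t_*=t_0+\beta\tau$ and

$$I_k=[\,t_*-\beta\tau\alpha^k,\ t_*-\beta\tau\alpha^{k+1}\,],\qquad k\ge0.$$

These intervals fill $[t_0,t_*)$. We call $[t_*,t_1]$ the *tail*.

The *clock* is the following system in the coordinates $\theta,\eta,\dot\eta,\zeta,\dot\zeta,\zeta_0,g$:

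$$\dot\theta=1,\quad|\ddot\eta|\le1,\quad|\ddot\zeta|\le1,\quad\dot\zeta_0=0,\quad\dot g\ge|\eta|+|\zeta|+\zeta_0/3, \tag{3.2}$$

$$\begin{gathered}\theta(t_0)=\eta(t_0)=g(t_0)=0,\quad\zeta_0(t_0)=\zeta(t_0),\quad\dot\eta(t_0)=-\theta(t_1)/3,\\ \eta(t_1)=\dot\eta(t_1)=g(t_1)=0.\end{gathered} \tag{3.3}$$

It says that Fuller's problem with cost $\int|\eta|$ and its dual have equal objective values. Note that $\theta(t_1)=\tau$.

**PROPOSITION 2.** *On every $J$ the clock has exactly one solution. It is computable from $J$, and its coordinates are bounded by $2\tau$. Almost everywhere on $I_k$,*

$$(\ddot\eta,\ddot\zeta)=(1,-1),\ (-1,-1),\ (-1,1),\ (1,1)\quad\text{for }k\equiv0,1,2,3\pmod4, \tag{3.4}$$

*respectively. On the tail, $\eta=\zeta=0$.*

**Proof.** On $[\alpha^2,1]$ set

$$F(s)=\tfrac12(s-m)^2-\frac{\alpha^4(1-m)^2}{1+\alpha^4},\qquad m=\frac{2\alpha^2}{1+\alpha^2}.$$

Substitution gives $F(\alpha^2)=-\alpha^4F(1)<0$ and $F'(\alpha^2)=-\alpha^2F'(1)$. The rule $F(\alpha^2s)=-\alpha^4F(s)$ therefore extends $F$ to a $C^1$ function on $[0,\infty)$ with $F(0)=F'(0)=0$.

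The equation $F(\alpha)=0$ reduces to $(1-\alpha)^2(1+\alpha^4)=2\alpha^2(1+\alpha)^2$. With $a=\alpha+\alpha^{-1}$, this reads $a(a^2-2a-4)=0$, which is true. By convexity on $[\alpha^2,1]$, the function $F$ is negative on $[\alpha^2,\alpha)$ and positive on $(\alpha,1]$. The scaling rule now gives, almost everywhere,

$$F''(s)=-\operatorname{sgn}F(\alpha s),\qquad F''(\alpha s)=\operatorname{sgn}F(s). \tag{3.5}$$

Also $F'(\alpha)/\alpha=1-2/a=1/(3\beta)$.

Put $\kappa=\beta\tau/\alpha$. For $t\le t_*$ define

$$\bar\eta(t)=\kappa^2F\big((t_*-t)/\kappa\big),\qquad\bar\zeta(t)=(\kappa/\alpha)^2F\big(\alpha(t_*-t)/\kappa\big),$$

and let both vanish on the tail. Then $\bar\eta$ satisfies its endpoint conditions. By (3.5), $\ddot{\bar\eta}=-\operatorname{sgn}\bar\zeta$ and $\ddot{\bar\zeta}=\operatorname{sgn}\bar\eta$, and (3.4) holds.

Let $\eta,\zeta$ have second derivatives bounded by $1$, and let $\eta$ satisfy its endpoint conditions. Integration by parts gives

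$$\begin{aligned}\Delta(\eta,\zeta)&:=\int_J(|\eta|+|\zeta|)\,dt+\tfrac13\tau\zeta(t_0)\\&=\int_J(|\eta|-\eta\ddot\zeta)\,dt+\int_J(|\zeta|+\ddot\eta\zeta)\,dt.\end{aligned} \tag{3.6}$$

The last two integrands are nonnegative, and they vanish for $(\bar\eta,\bar\zeta)$. This pair thus gives a solution, with equality in the condition on $\dot g$. The bound $2\tau$ follows by integration.

Conversely, the conditions on $g$ imply $\Delta(\eta,\zeta)\le0$ for every solution. Since $\Delta$ is the sum of a function of $\eta$ and a function of $\zeta$,

$$\Delta(\eta,\bar\zeta)+\Delta(\bar\eta,\zeta)=\Delta(\eta,\zeta)+\Delta(\bar\eta,\bar\zeta)\le0.$$

Both terms on the left must vanish. By (3.6), $\eta=\zeta=0$ on the tail, while $\ddot\eta=\ddot{\bar\eta}$ and $\ddot\zeta=\ddot{\bar\zeta}$ before it. Hence $(\eta,\zeta)=(\bar\eta,\bar\zeta)$. Equality must then hold in the condition on $\dot g$, which determines $g$. ∎

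Let $S=(D,E)$ be a system and $R$ an integer with $D\subset[-R,R]^{2n}$. The *iterate* of $S$ consists of the clock and two vectors $x,\tilde x\in R^n$. These vectors and their velocities are bounded by $R$, and they obey the following rules.

| Interval | Rule |
|---|---|
| $I_{4k}$ | $\dot x=0,\ \tilde x=x$ |
| $I_{4k+1}$ | $(x,\dot x)\in D,\ \dot{\tilde x}=0$ |
| $I_{4k+2}$ | $\dot x=\dot{\tilde x}=0,\ (\tilde x,x)\in E$ |
| $I_{4k+3}$ | none |

The *linked iterate* has the additional rule $\dot x=0$ on $I_{4k+3}$.

Both are systems in our sense. Write each rule as a list of affine inequalities $a\le0$. If $(\epsilon,\epsilon')$ is the corresponding pair in (3.4), impose at all times

$$a(x,\tilde x,\dot x,\dot{\tilde x})\le C(2-\epsilon\ddot\eta-\epsilon'\ddot\zeta), \tag{3.7}$$

where the integer $C$ bounds $|a|$ on $[-R,R]^{4n}$. By Proposition 2, the right side vanishes on the intended intervals and is at least $2C$ elsewhere.

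We call $J_k=I_{4k+1}$ the $k$th *block*. Its length is

$$\tau_k=\beta(1-\alpha)\alpha^{4k+1}\tau>81^{-k}\tau/6. \tag{3.8}$$

Given values $a,a'$ at times $t'<t''$ with $|a-a'|\le R(t''-t')$, their *roof of slope $R$* is the arc with components

$$\min\{a_i+R(t-t'),\ a_i'+R(t''-t)\}.$$

It is the greatest $R$-Lipschitz arc with those end values. It depends monotonically and nonexpansively on them.

Now suppose $R$-Lipschitz arcs $x^k$ are given on the blocks, with

$$|x^k(t)|\le R\tau_k/18. \tag{3.9}$$

In the linked case, suppose also that each ends at the value where the next begins. Their *extension* consists of the clock solution and the following $x,\tilde x$.

- Take $x=x^k$ on $J_k$, continued as a constant on each of $I_{4k}$ and $I_{4k+2}$. On all three intervals let $\tilde x$ equal the initial value of $x^k$.
- On $I_{4k+3}$ use roofs of slope $R$, except that $x$ stays constant in the linked case. The roofs exist by (3.9), since this interval has length $\alpha^2\tau_k>\tau_k/9$.
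- On the tail let every component equal $R(t-t_*)$.

Both $x$ and $\tilde x$ are $R$-Lipschitz and vanish at $t_*$, so they are bounded by $R\tau$.

**PROPOSITION 3.** (a) *In any solution of either iterate, the restrictions of $x$ to the blocks solve $S$, and the first begins at the value $x(t_0)$. In the linked case, each ends at the value where the next begins.*

(b) *If the arcs $x^k$ above solve $S$, their extension solves the iterate. It majorizes every solution that satisfies $x\le x^k$ on $J_k$ for all $k$.*

(c) *The extension is computable in the supremum norm from $J$ and the sequence $(x^k)$.*

**Proof.** Part (a) and the first assertion of (b) follow from the table and continuity. Suppose a solution satisfies $x\le x^k$ on every block. The table gives the desired comparison on $I_{4k}$, $I_{4k+1}$ and $I_{4k+2}$. Maximality and monotonicity of roofs give it on $I_{4k+3}$. Continuity gives it at $t_*$, and the velocity bound gives it on the tail.

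For (c), the bound $|x(t)|,|\tilde x(t)|\le R|t-t_*|$ shows that any prescribed accuracy requires only a known finite number of blocks. ∎

**4. Enumerated inequalities and uniqueness.** Let $\pi$ be a program that enumerates a set, possibly finite or empty, of pairs $(a,b)\in\mathbb Z^d\times\mathbb Z$. Put

$$K_\pi=\{\xi\in[-1,1]^d\mid\langle a,\xi\rangle\le b\text{ for all enumerated }(a,b)\}.$$

We first describe this set by a linear recursion with inequalities.

**PROPOSITION 4.** *From $\pi$ one can compute rational polyhedra $\Gamma_0,\Gamma$, an integer $C\ge1$, and a sequence of affine maps $\bar s_k$ with computable real coefficients, such that $|\bar s_k(\xi)|\le C2^k$ on $[-1,1]^d$ and the following holds. A point $\xi$ and a sequence $(s_k)$ satisfy*

$$(\xi,s_0)\in\Gamma_0,\qquad(s_k,s_{k+1})\in\Gamma\quad(k\ge0) \tag{4.1}$$

*if and only if $\xi\in K_\pi$ and $s_k=\bar s_k(\xi)$ for all $k$.*

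**Proof.** Form a walk in $\mathbb Z^d\times\mathbb Z$ as follows. For each enumerated $(a,b)$, put $N=\sum|a_i|+|b|$. Go by monotone paths of unit steps from $(0,0)$ to $(0,N)$, then to $(a,N)$, then to $(a,b)$, and return the same way. Each point $(a',b')$ visited gives an inequality $\langle a',\xi\rangle\le b'$ valid on $K_\pi$. These inequalities therefore define $K_\pi$ within the cube.

A counter machine has finitely many states and finitely many counters, with values in $\{1,2,\dots\}$. In each state it either raises a counter by one, or tests whether a counter equals $1$ and lowers it if not. The next state depends on the present state and the outcome. Any algorithm can be translated effectively into such a machine [9].

We can thus construct a machine that starts with all counters at $1$, never stops, and traces the walk in this sense: each state $i$ has a label $(a_i,b_i)$, which is zero or a signed coordinate vector, and the nonzero labels met during the run are the steps of the walk.

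Encode a configuration by $y=(\sigma,c,z)$. Here $\sigma$ is the indicator vector of the state and $c$ lists the counters. For a test state $i$ with counter $j(i)$, put $z_i=1$ if $\sigma_i=c_{j(i)}=1$, and $z_i=0$ otherwise. The two outcomes of that test have indicators $z_i$ and $\sigma_i-z_i$. Hence the next values $\sigma',c'$ are integer linear functions of $y$, as is the constant $1=\sum\sigma_i$. Define an integer matrix $W$ by

$$Wy=\big((2\sigma_i'-1)_i,\ c',\ (2\sigma_i'-2c'_{j(i)}+1)_i\big).$$

The run $(\bar y_k)$ satisfies $\bar y_{k+1}=\max\{W\bar y_k,0\}$ and $|\bar y_k|\le k+1$. No component of $W\bar y_k$ is zero.

Choose a rational $\delta\in(0,1/2]$ with $\delta|W^Tq|\le|q|/4$ for all $q$. Let $\mathbf 1$ be the vector of ones, and impose

$$\begin{gathered}y_0=\bar y_0,\qquad y_{k+1}\ge0,\qquad y_{k+1}\ge Wy_k,\\
0\le q_k\le2\cdot\mathbf 1,\qquad q_k\le\mathbf 1+\delta W^Tq_{k+1},\\
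w_0=\langle q_0,W\bar y_0\rangle,\qquad w_k=\langle\mathbf 1,y_{k+1}\rangle+\delta w_{k+1},\qquad w_k\ge0.\end{gathered} \tag{4.2}$$

We claim that (4.2) has exactly one solution, and that $y_k=\bar y_k$ in it.

The last line gives $\sum\delta^k\langle\mathbf 1,y_{k+1}\rangle\le w_0$. The following series therefore converge absolutely, and telescoping gives

$$\begin{aligned}&\sum_k\delta^k\langle\mathbf 1,y_{k+1}\rangle-\langle q_0,Wy_0\rangle\\&\quad=\sum_k\delta^k\big[\langle q_k,\,y_{k+1}-Wy_k\rangle+\langle\mathbf 1+\delta W^Tq_{k+1}-q_k,\,y_{k+1}\rangle\big].\end{aligned} \tag{4.3}$$

The left side is nonpositive, so all the nonnegative products on the right vanish. In each component, $q_k$ and $\mathbf 1+\delta W^Tq_{k+1}-q_k$ have sum at least $1/2$, so one of them is positive. Hence $y_{k+1}=\max\{Wy_k,0\}$, and $y_k=\bar y_k$.

Since $W\bar y_k$ has no zero component, the vanishing products also give

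$$q_k=\Pi_k(\mathbf 1+\delta W^Tq_{k+1}), \tag{4.4}$$

where $\Pi_k$ is the coordinate projection onto the components in which $W\bar y_k$ is positive. The right side defines a contraction, with constant $1/4$, of the sequences with entries in $[0,2]$. Thus $(q_k)$ is unique and computable, and it determines $(w_k)$.

Conversely, take $y_k=\bar y_k$, the solution of (4.4), and $w_k=\sum_{j\ge k}\delta^{j-k}\langle\mathbf 1,\bar y_{j+1}\rangle$. Identity (4.3) gives the required value of $w_0$, and the other conditions are immediate. This proves the claim. The sequence $(w_k)$ is computable and grows at most linearly.

Finally, impose $|\xi|\le1$, $\xi_0=\xi$, $\xi_{k+1}=\xi_k$, $\rho_0=0$, $\rho_k\le0$, and, for every state $i$,

$$|\rho_{k+1}-\rho_k-\langle a_i,\xi_k\rangle+b_i|\le2(1-\sigma_{k,i}). \tag{4.5}$$

For the state occupied at time $k$, this determines $\rho_{k+1}-\rho_k$. For the other states it then holds automatically, because $|\langle a_i,\xi\rangle-b_i|\le1$ for all $i$. Thus $\rho_k=\langle a',\xi\rangle-b'$, where $(a',b')$ is the current point of the walk. The conditions $\rho_k\le0$ say exactly that $\xi\in K_\pi$.

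Take $s_k=(\xi_k,\rho_k,y_k,q_k,w_k)$. The formulas found above define $\bar s_k(\xi)$ on the whole cube, with a computable bound linear in $k$. ∎

**PROPOSITION 5.** *From $\pi$ one can compute an integer $R_\pi$ and a system $S_\pi$ having a constant vector $X\in R^d$ among its coordinates, with these properties.*

(a) *For every $J$ and $\xi\in[-1,1]^d$ there is an arc $z[\pi,J,\xi]$, computable from $(\pi,J,\xi)$ and bounded by $R_\pi\tau$. It is $R_\pi$-Lipschitz as a function of $\xi$, in the supremum norm.*

(b) *A solution on $J$ with $X=\tau\xi$ exists if and only if $\xi\in K_\pi$. In that case $z[\pi,J,\xi]$ is the greatest such solution.*

**Proof.** Write $\Gamma=\{(s,s')\mid Ms+M's'\le m\}$. Consider the system in $x=(s,\lambda)$ that bounds coordinates and velocities by $12C$ and has endpoint conditions

$$\lambda'=\lambda/200,\qquad Ms+200M's'\le\lambda m,$$

where primes denote terminal values. Form its linked iterate with $R=R_\pi=216C$. Adjoin $X$ and the conditions

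$$\dot X=0,\qquad\lambda(t_0)=\theta(t_1),\qquad(X,s(t_0))\in\theta(t_1)\Gamma_0.$$

The last condition is a list of linear inequalities, obtained by multiplying the constant terms in the description of $\Gamma_0$ by $\theta(t_1)=\tau$. This defines $S_\pi$.

In any solution, the value of $x$ at the start of $J_k$ has the form $\tau200^{-k}(s_k,1)$. By Proposition 3(a), the point $\xi=X/\tau$ and the sequence $(s_k)$ satisfy (4.1). Hence $\xi\in K_\pi$, and that value is

$$v_k=\tau200^{-k}(\bar s_k(\xi),1).$$

For every $\xi$ in the cube, (3.8) gives $|v_k|\le C\tau100^{-k}\le6C\tau_k$. The roof of slope $12C$ from $v_k$ to $v_{k+1}$ on $J_k$ therefore exists and is bounded by $12C\tau_k=R\tau_k/18$.

Let $z[\pi,J,\xi]$ be the extension of these roofs, together with $X=\tau\xi$. The $v_k$ are affine in $\xi$ and bounded by $C$ on the cube, so they are $C$-Lipschitz in $\xi$. Properties (a) and (b) follow from Proposition 3 and the properties of roofs. ∎

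From now on, $J_k$ and $\tau_k$ refer to the blocks of $[0,1]$. A system can recognize a block by its length and prescribe different data on each.

**COROLLARY.** *Let $Z_k\subset[-1,1]^d$ be nonempty compact convex sets. Suppose one can enumerate the triples $(k,a,q)\in\mathbb N\times\mathbb Z^d\times\mathbb Q$ with $\max_{\xi\in Z_k}\langle a,\xi\rangle<q$. Then there is a system with a constant vector $Y$ among its coordinates, whose possible values in solutions on $J_k$ are exactly the points of $\tau_kZ_k$. For each such value there is a greatest solution. It is computable from $(k,Y)$ and bounded by a fixed multiple of $\tau_k$.*

**Proof.** The set

$$Z=\big(\{(0,0)\}\times[-1,1]^d\big)\ \cup\ \bigcup_k\big(\{(\tau_k,\tau_k^2)\}\times Z_k\big)$$

is compact. Consider a strict linear inequality with integer coefficients $(a',a'',a)$ and integer right side $b$. It holds on the first piece exactly when $\sum|a_i|\le b-1$. In that case it also holds on every piece with $(|a'|+|a''|)\tau_k<1$. If it holds on the finitely many other pieces, the given enumeration eventually confirms this.

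We can therefore enumerate the integer inequalities that hold strictly on $Z$. For the resulting program $\pi$, the separation theorem gives $K_\pi=\operatorname{conv}Z$. Since the parabola is strictly convex, the section of $K_\pi$ over $(\tau_k,\tau_k^2)$ is $Z_k$.

In $S_\pi$ write $X=(X',X'',Y)$. Adjoin coordinates $\theta_2,\theta_3$ that vanish at $t_0$ and satisfy $\dot\theta_2=2\theta$, $\dot\theta_3=3\theta_2$. Require $X'=\theta_2(t_1)$ and $X''=\theta_3(t_1)$. Then $X/\tau=(\tau,\tau^2,Y/\tau)$, and Proposition 5 gives the result. ∎

A greatest solution can be singled out by prescribing its integral. That integral is generally irrational, so a second system is needed to supply it, and the second system introduces new freedom. We remove both kinds of freedom by having the second system compute its own contribution as well.

**PROPOSITION 6.** *Suppose a system $S$ has a greatest solution $\bar x$ on $[0,1]$, and $\bar x$ is computable in $C_n$. Then some system has exactly one solution on $[0,1]$, and the components of that solution include those of $\bar x$.*

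**Proof.** For any arc put $\mathcal I(x)=\int_0^1\sum_ix_i\,dt$. Apply Proposition 5 with $d=1$ and $J=[0,1]$. From any program $\pi$ we can compute a rational $\kappa_\pi>0$ such that

$$\xi\longmapsto\kappa_\pi\big(\mathcal I(\bar x)+\mathcal I(z[\pi,J,\xi])\big) \tag{4.6}$$

maps $[-1,1]$ into itself with Lipschitz constant at most $1/2$. Its fixed point $\xi_\pi$ is computable from $\pi$. This holds for every $\pi$, whatever the set $K_\pi$ may be.

We can consequently compute from $\pi$ a program $\pi'$ that enumerates $\{(a,b)\in\mathbb Z^2\mid a\xi_\pi<b\}$. Kleene's recursion theorem [4, Chapter 2] states that for any total computable transformation $\pi\mapsto\pi'$, some $\pi$ enumerates the same set as $\pi'$. Fix such a $\pi$. Then $K_\pi=\{\xi_\pi\}$.

Combine $S$, with coordinates $x$, and $S_\pi$, with coordinates $z$. Add one coordinate $y$ satisfying

$$\dot y=\kappa_\pi\Big(\sum x_i+\sum z_i\Big),\qquad y(0)=0,\qquad y(1)=X.$$

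By (4.6), the arcs $\bar x$ and $\bar z=z[\pi,J,\xi_\pi]$ give a solution. Every solution has $X=\xi_\pi$, $x\le\bar x$, $z\le\bar z$, and

$$\mathcal I(x)+\mathcal I(z)=\mathcal I(\bar x)+\mathcal I(\bar z).$$

Hence $x=\bar x$ and $z=\bar z$, and these determine $y$. ∎

**5. Forced oscillations.** It remains to make arbitrarily small data force an oscillation of fixed size in a velocity. Let $\mathcal E$ be the quartic Euler spline, given by

$$\mathcal E(t)=\frac{t^4}{24}-\frac{t^2}{16}+\frac5{384}\quad(|t|\le\tfrac12),\qquad\mathcal E(t+1)=-\mathcal E(t).$$

It is of class $C^3$, and its first three derivatives are bounded by $1/2$. It satisfies $|\mathcal E|\le5/384$ and $\mathcal E(i)=(-1)^i5/384$. On $(i-\frac12,i+\frac12)$ we have $\mathcal E^{(4)}=(-1)^i$.

The next proposition is a finite-interval form of its classical extremal property. The multiplier in the proof is one of Schoenberg's exponential splines [15].

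**PROPOSITION 7.** *Let $J$ have length $2Nh$, where $N$ is a positive integer and $h>0$. The only $o\in W^{4,\infty}(J)$ satisfying*

$$\begin{gathered}|o^{(4)}|\le1,\qquad|o|\le5h^4/384,\\(o,\dot o,\ddot o,o^{(3)})=(5h^4/384,\ 0,\ -h^2/8,\ 0)\quad\text{at both ends of }J\end{gathered} \tag{5.1}$$

*is $o(t)=h^4\mathcal E((t-t_0)/h)$. For $h=0$ and any $J$, the only solution is $o=0$.*

**Proof.** The last assertion is trivial, and the stated function does satisfy (5.1). For uniqueness, rescale so that $h=1$ and $J=[0,2N]$.

Let $\lambda<0$ be a root of $\lambda^2+22\lambda+1=0$, and put $\chi(t)=(4t^3-t)/3$. Define

$$p(i+t)=\lambda^i\big(\chi(1-t)+\lambda\chi(t)\big),\qquad i\in\mathbb Z,\quad0\le t\le1.$$

The values of $p$ and $p''$ match at the integers. Since $\chi'(0)=-1/3$ and $\chi'(1)=11/3$, the equation for $\lambda$ says that $p'$ matches too. On $[0,1]$,

$$3p(t)=(1-2t)\big[(1-t)(3-2t)-\lambda t(1+2t)\big],$$

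and the bracket is positive. Thus $(-1)^ip>0$ on $(i-\frac12,i+\frac12)$. The jump of $p'''$ at $i$ is $8(\lambda-1)^2\lambda^{i-1}$.

Let $o$ satisfy (5.1), and put $e=o-\mathcal E$. This function and its first three derivatives vanish at both ends, so integration by parts gives

$$\int_0^{2N}p\,e^{(4)}\,dt=8(\lambda-1)^2\sum_{i=1}^{2N-1}\lambda^{i-1}e(i). \tag{5.2}$$

The bound on $o$ gives $(-1)^ie(i)\le0$, so the right side is nonnegative. The bound on $o^{(4)}$ gives $p\,e^{(4)}\le0$ almost everywhere. Hence $e^{(4)}=0$ almost everywhere, and $e=0$. ∎

**Proof of Theorem 1.** The "if" assertions about oracles are contained in Theorem 2. We construct the two problems and prove the rest.

(a) Write $k+1$ as $2^i$ times an odd number. Let $N_k\in\{1,2,\dots,\infty\}$ be the running time of program $i$ on input $k$, and put

$$h_k=\tau_k/(2N_k),$$

with $h_k=0$ when $N_k=\infty$. The real number $h_k$ is computable from $k$: after running the program for $N$ steps, we either know $N_k$ or know that $h_k\le1/N$.

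Apply the corollary of Proposition 5 to the singletons $Z_k=\{(h_k^2/\tau_k,\ h_k^4/\tau_k)\}$. The resulting system forces $Y=(h_k^2,h_k^4)$ on $J_k$. Adjoin the coordinates $o,\dot o,\ddot o,o^{(3)}$ and the conditions (5.1), with $Y_1,Y_2$ in place of $h^2,h^4$. These are linear conditions with rational coefficients.

Proposition 7 determines the new coordinates on $J_k$. They are bounded by $h_k$, so the argument used for $h_k$ shows that they too are computable from $k$ in the supremum norm. The enlarged system thus has a greatest solution $x^k$ on each $J_k$, computable from $k$ and bounded by a fixed multiple of $\tau_k$.

Form the unlinked iterate of this system, with $R$ large enough for (3.9). By Proposition 3, it has a computable greatest solution on $[0,1]$. Propositions 6 and 1 now give an elementary problem with minimum $0$ and exactly one optimal arc $x$. For some rational $\gamma>0$, one component $u$ of $\dot x$ equals $\gamma o^{(4)}$ on every block.

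Suppose $N_k<\infty$, and divide $J_k$ into $2N_k$ cells of length $h_k$. In each cell, $u=\gamma$ on one half and $u=-\gamma$ on the other. Let $w$ have constant sign on each interval of a partition of $[0,1]$ into at most $N_k$ intervals. At least $N_k$ cells have no partition point in their interior, and each of them contributes at least $\gamma h_k/2$ to $\|w-u\|_1$. Hence $\|w-u\|_1\ge\gamma\tau_k/4$. By (3.8), there is an integer $j_0$ such that

$$N_k<\infty\ \text{ and }\ j\ge7k+j_0\quad\Longrightarrow\quad\nu_u(2^{-j})>N_k. \tag{5.3}$$

Let $f$ be computable; we may assume it is nondecreasing. Choose a program $i$ that halts on every input $k$, after at least $f(8k)$ steps. For all large $j$, the interval $[j/8,(j-j_0)/7]$ contains an integer $k$ for which $k+1$ is an odd multiple of $2^i$. Then (5.3) gives

$$\nu_u(2^{-j})>N_k\ge f(8k)\ge f(j).$$

This proves (1.3).

Suppose an oracle computes $x$ in $A_n^1$. Given $k$, obtain a polygonal approximation within $2^{-7k-j_0}$ and count its pieces. By (5.3), this count exceeds $N_k$ whenever $N_k$ is finite. Running the program for that many steps decides whether $N_k<\infty$. Applied to programs $i$ that ignore their input, with $k=2^i-1$, this decides the halting problem.

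(b) Put $Z_k=\{0\}$ for $k\in U_0$, $Z_k=\{1\}$ for $k\in U_1$, and $Z_k=[0,1]$ otherwise. The corollary of Proposition 5 applies. Indeed, one can enumerate the strict inequalities valid on $[0,1]$, and add those valid on the appropriate singleton if $k$ appears in $U_0$ or $U_1$.

Form the unlinked iterate of the resulting system, again with $R$ large enough for (3.9). Every $Z_k$ is nonempty, so Proposition 3(b) gives a solution on $[0,1]$. By Proposition 3(a), every solution satisfies $Y/\tau_k\in Z_k$ on $J_k$. Convert the system into an elementary problem by Proposition 1.

Suppose an oracle computes one of its optimal arcs in $C_n$. Evaluating that arc at the midpoint of $J_k$, it can compute a rational number $q_k$ within $1/4$ of $Y/\tau_k$. The set $\{k\mid q_k>1/2\}$ contains $U_1$ and is disjoint from $U_0$. The oracle is therefore separating. ∎
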